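# Learning Within the Reward Horizon: A Short Proof of the Laud–DeJong Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Rewards that reveal the right decision within a few steps should make a task easy to learn. Laud and DeJong (2003) expressed this as a bound on learning time that depends on a critical region of the MDP instead of the whole state space. We give a short proof that tracks one quantity, the probability that the optimal policy meets an unknown state. It uses no normal approximation and improves the second term of the bound. The published statement needs two corrections. Its parameter α cannot be arbitrarily small, and the bound holds in its big-O form but not with its exact constants. We show that no algorithm avoids either correction, and that our range of α is essentially the largest possible.

## 1. Introduction

Reinforcement learning is slow when the consequences of a decision arrive long after it is made. Shaping tries to shorten this delay with additional rewards. Laud and DeJong (2003) measure the delay by a *reward horizon*, the amount of lookahead needed to identify an optimal action. Their main result, Corollary 3.9, bounds the number of episodes needed to find a near-optimal policy by solving lookahead problems of that length. Laud (2004) develops the theory in a dissertation; our comparisons are with the conference paper only.

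Later work studies related conditions. Gupta et al. (2022) show that shaping can shrink the effective state space of an optimistic learner. Laidlaw, Russell, and Dragan (2023) and Laidlaw et al. (2024) learn forward from the start using random rollouts, with bounds exponential in an effective horizon. Jonsson et al. (2020) give gap-dependent bounds for a single lookahead problem. Shah et al. (2026) share samples among the policies of a tree MDP with known rewards. These results have different hypotheses, and we know of no later proof of the reward horizon bound itself.

The original derivation is a chain of nine results. It includes a variance bound and a confidence interval for returns, a negative binomial waiting time for each state, and a geometric waiting time for termination. We replace those four by one observation. Let $u$ be the probability that the optimal policy meets an unknown state. While $u$ is large, episodes often supply samples to the critical region, which can absorb only so many. Once $u$ is small, the learned policy is nearly optimal. The learner can estimate $u$ by counting.

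The ingredients are familiar. Growing a policy forward through known states is Laud and DeJong's design, and counting visits to unknown states goes back to Kearns and Singh (2002). Evaluating many policies on shared random trajectories is due to Kearns, Mansour, and Ng (1999). The median of means is classical (see Lugosi and Mendelson, 2019), and Pazis, Parr, and How (2016) used it for exploration. We also use the standard doubling trick. Our contribution is the short assembly of these ideas, together with the limits in Section 5.

## 2. The Framework

We first fix the setting and recall the bound to be proved.

### 2.1 Episodes and Critical Regions

An episode starts at $s_0$ and has task length $L$. The action set $A$ is finite with $|A|\ge2$, and the discount factor is at most 1. Each state-action pair has at most $k$ successors. Rewards lie in $[-r_{\max},r_{\max}]$ and have standard deviation at most $\sigma_{\max}$.

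Let $\pi^*$ be the optimal policy, a map from states to actions. The *loss* of a policy is the amount by which its expected return falls short of that of $\pi^*$. We seek loss at most $\varepsilon$ with probability at least $1-\delta$, where $0<\delta<1$. Put
$$\eta=\frac{\varepsilon}{2Lr_{\max}}.$$
We assume $\eta<1$, since otherwise any policy will do.

**Definition 2.1** The *optimal path* is the random sequence of states at which $\pi^*$ acts during an episode. The *ideal critical region* $CR$ consists of the states that lie on it with positive probability. For nonempty $C\subseteq CR$, let
$$q=\Pr(\text{the optimal path is not contained in }C),\qquad p=\min_{s\in C}\Pr(\text{the optimal path contains }s).$$

The source describes $p$ informally as a visiting probability during learning. Taking a minimum over other policies as well as $\pi^*$ would only decrease $p$ and weaken the bound.

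### 2.2 The Reward Horizon

The sub-MDP $m_H(s)$ starts at $s$ and lasts $H$ steps. Within it, we treat terminal states as absorbing with zero reward. As in the source, one visit to $s$ allows one complete run of $m_H(s)$. If the environment interrupts such runs at step $L$, include the step number in the state, so that the sub-MDP terminates there too.

A *local policy* $\nu$ is a deterministic policy of $m_H(s)$. It makes no difference below whether these are required to be stationary. Its return has mean $\mu_\nu$ and standard deviation $\sigma_\nu$.

**Definition 2.2** The MDP has *reward horizon* $H$, with variance-mean bound $\mathit{VMR}>0$, if the following holds at each $s\in CR$. Some local policy $\nu^*$ begins with $\pi^*(s)$, and every local policy $\nu$ with a different first action satisfies
$$\mu_{\nu^*}>\mu_\nu,\qquad \sqrt{\sigma_{\nu^*}^2+\sigma_\nu^2}\le \mathit{VMR}\,(\mu_{\nu^*}-\mu_\nu).$$

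The source imposes this on all competing policies, which is a stronger assumption.

### 2.3 The Published Bound

Let $N=k^{H-1}|A|^H$, and let $\Phi$ be the standard normal distribution function. With their four failure probabilities each equal to $\delta/4$, Laud and DeJong use
$$n_{\rm known}=N\left\lceil \Phi^{-1}\!\Big(1-\frac{\delta}{4L(N-1)}\Big)^2\mathit{VMR}^2\right\rceil,\qquad
n_{\rm terminal}=\Phi^{-1}\!\Big(1-\frac\delta8\Big)^2\,\frac{L(\sigma_{\max}^2+4Lr_{\max}^2)}{\varepsilon^2}.$$
They call $C$ an *approximate critical region* $CR_\alpha$ if $(1-q)^{n_{\rm terminal}}\ge\alpha$. Their bound on the number of episodes is
$$O\left(|C|\,\frac{n_{\rm known}}{p}\ln\frac{n_{\rm known}|C|}{\delta}+\frac{n_{\rm terminal}}{\alpha}\ln\frac4\delta\right).\tag{1}$$

Put $V=\max(1,\mathit{VMR})$. To reach (1) we need only
$$n_{\rm known}\ge\max(N,\,NV^2/3),\qquad n_{\rm terminal}\ge\eta^{-2}\ln(2/\delta).\tag{2}$$
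These follow from $\Phi^{-1}(3/4)^2>1/3$ and the standard estimate $1-\Phi(z)\ge e^{-z^2}/4$ for $z\ge0$.

## 3. Bounding the Learning Time

We show in turn how to learn one state, how to learn enough states, and when to stop.

### 3.1 Making a State Known

A *rollout* from $s$ is a run of $m_H(s)$ with independent, uniformly random actions. A local policy *accepts* a rollout if it would have chosen every action in it. Set
$$b=\lceil128V^2|A|^H\rceil,\qquad \Pi=|A|^{Hk^{H-1}}.$$

Given $bd$ rollouts, divide them into $d$ blocks of size $b$. In each block, estimate $\mu_\nu$ by the average return of the rollouts that $\nu$ accepts, or by 0 if there are none. The *score* of $\nu$ is the median of its $d$ estimates. Select the first action of a policy with the highest score.

**Theorem 3.1** *For $s\in CR$, the action selected from $bd$ independent rollouts differs from $\pi^*(s)$ with probability at most $\Pi2^{-d}$.*

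**Proof.** Fix $\nu$ and put $a=|A|^{-H}$. At each step the random action agrees with $\nu$ with probability $1/|A|$, whatever the history. So a rollout is accepted with probability $a$, and an accepted rollout is distributed as a run of $\nu$. The number $J$ accepted in a block is binomial, and
$$\mathbb E\,\frac1{J+1}=\frac{1-(1-a)^{b+1}}{(b+1)a}\le\frac1{128V^2}.$$

Call a block *bad* if its estimate is more than $\sigma_\nu/(2V)$ from $\mu_\nu$. Given $J\ge1$, Chebyshev's inequality bounds the probability of this by $4V^2/J\le8V^2/(J+1)$. The last bound also holds trivially for $J=0$. Hence a block is bad with probability at most $1/16$. The score errs by more than $\sigma_\nu/(2V)$ only if at least half the blocks are bad, which has probability at most $2^d16^{-d/2}=2^{-d}$.

Number the successors of each state-action pair from 1 to at most $k$. The behavior of $\nu$ from $s$ is specified by one action for each string of fewer than $H$ such numbers. There are at most $Hk^{H-1}$ strings, and so at most $\Pi$ behaviors. The behavior determines the score, mean, and variance. Thus, except with probability $\Pi2^{-d}$, every score has the stated accuracy.

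In that case $\nu^*$ outscores each $\nu$ with a different first action, because
$$\frac{\sigma_{\nu^*}+\sigma_\nu}{2V}\le\frac{\sqrt{\sigma_{\nu^*}^2+\sigma_\nu^2}}{\sqrt2\,V}<\mu_{\nu^*}-\mu_\nu.\qquad\square$$

### 3.2 Covering the Critical Region

A *training run* consists of $T$ episodes and begins with every state unknown. At a known state, the learner takes its stored action. The first time in an episode that it must act at an unknown state, it performs a rollout, files it at that state, and ends the episode. A state becomes known once it holds $n=bd$ rollouts, and the action selected from them is stored.

A *mistake* is the storing of an action other than $\pi^*(s)$ at some $s\in CR$. For the current set of known states, define
$$u=\Pr(\text{a fresh optimal path contains an unknown state}).$$
This quantity never increases during a run.

**Theorem 3.2** *Let $C\subseteq CR$ be nonempty, let $0<\lambda<1$, and put $\rho=\max(p-q,\lambda)$. The probability that a training run makes no mistake and ends with $u>q+\lambda$ is at most $2^{|C|n}e^{-\rho T/2}$.*

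**Proof.** Let $E_t$ be the event that, after $t$ episodes, there has been no mistake and $u>q+\lambda$. Then $E_{t+1}\subseteq E_t$. On $E_t$ some state of $C$ is unknown, since otherwise $u\le q$. Hence $u\ge p$, and so $u-q\ge\rho$.

On $E_t$, the next episode follows an optimal path up to its first unknown state. With probability at least $u-q$, that path both contains an unknown state and stays in $C$. The episode then files a rollout in $C$. So if $X_t$ counts the rollouts filed in $C$ during the first $t$ episodes,
$$\mathbb E\big[2^{-X_{t+1}}\mathbf 1_{E_{t+1}}\big]\le(1-\rho/2)\,\mathbb E\big[2^{-X_t}\mathbf 1_{E_t}\big].$$
Since $X_T\le|C|n$, iterating gives $2^{-|C|n}\Pr(E_T)\le e^{-\rho T/2}$. □

### 3.3 Deciding When to Stop

Fix a constant $\theta\in(0,1)$. Implied constants in this section depend only on $\theta$. Set
$$\lambda=(1-\theta)\eta/3,\qquad T_0=\lceil\lambda^{-2}\ln(3/\delta)\rceil\ge9.$$

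The learner works in stages $T=T_0,2T_0,4T_0,\ldots$ Each stage begins with a fresh training run of $T$ episodes, using $d=\lceil\log_2(\Pi T^2/\delta)\rceil$. The learner then follows its stored actions for $T$ test episodes, learning nothing, and records the fraction $\hat u$ that meet an unknown state. If $\hat u\le\eta-\lambda$, it stops and returns the stored actions, with arbitrary actions elsewhere.

We use Hoeffding's (1963) inequality: the average of $T$ independent Bernoulli variables differs from its mean by more than $\lambda$ with probability at most $2e^{-2\lambda^2T}$.

**Theorem 3.3** *Let $C\subseteq CR$ have $q\le\theta\eta$, and put $x=|C|b/\rho$. With probability at least $1-\delta$, the learner stops within $O\big(T_0+x\ln(\Pi x/\delta)\big)$ episodes and returns a policy with loss at most $\varepsilon$.*

**Proof.** Let $T_1$ be the first stage length satisfying $T\ge4xd$. Since $d=O(\ln(\Pi T/\delta))$, we have $T_1=O(T_0+x\ln(\Pi x/\delta))$. We exclude three events.

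(a) *Some stage makes a mistake.* At most $T$ states receive rollouts in stage $T$. Condition on the past just before the $j$th of these receives its first. By the Markov property, we may draw its $n$ independent rollouts at that moment and reveal them as needed. By Theorem 3.1, it causes a mistake with probability at most $\Pi2^{-d}\le\delta/T^2$. Summing over $j$ and over stages gives at most $2\delta/T_0\le\delta/4$.

(b) *Some stage without a mistake has $|\hat u-u|>\lambda$.* Given such a training run, the test episodes meet unknown states independently with probability $u$. Hoeffding's inequality bounds the total probability by $2\sum_{i\ge1}(\delta/3)^{2i}\le\delta/4$.

(c) *Stage $T_1$ makes no mistake but ends with $u>q+\lambda$.* Here $\rho T_1\ge4|C|n$, so Theorem 3.2 bounds the probability by $(2/e^2)^{|C|n}\le2^{-d}\le\delta/4$.

Suppose none of these occurs. If the learner reaches stage $T_1$, it finds $\hat u\le q+2\lambda\le\eta-\lambda$ and stops. It therefore uses fewer than $4T_1$ episodes.

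Whenever it stops, $u\le\hat u+\lambda\le\eta$. The returned policy acts exactly as $\pi^*$ does until it meets an unknown state, and any two returns differ by at most $2Lr_{\max}$. Its loss is thus at most $2Lr_{\max}u\le\varepsilon$. □

The main result follows by rewriting this in the original parameters.

**Corollary 3.4** *Let $C$ be any approximate critical region $CR_\alpha$ with*
$$\alpha\ge(1-\theta\eta)^{n_{\rm terminal}}.\tag{3}$$
*With probability at least $1-\delta$, the learner stops and returns a policy with loss at most $\varepsilon$ within*
$$O\left(|C|\,\frac{n_{\rm known}}{p}\ln\frac{n_{\rm known}|C|}{\delta}+n_{\rm terminal}\right)$$
*episodes. In particular, it meets the bound (1).*

**Proof.** Condition (3) gives $q\le\theta\eta$, so Theorem 3.3 applies. Since $\rho\ge\lambda$, we have $\eta=O(\rho)$ and $p\le q+\rho=O(\rho)$. Write $y=|C|b$, so that $x=y/\rho$. Then
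$$\ln x=2\ln y+\ln\frac1{\rho y}\le2\ln y+\frac1{\rho y},\qquad \ln\Pi\le k^{H-1}\ln N.$$
Consequently,
$$T_0+x\ln\frac{\Pi x}{\delta}\le\big(T_0+\rho^{-2}\big)+\frac{|C|\,bk^{H-1}}{\rho}\ln\frac{Ny^2}{\delta}.$$
By (2), the first term is $O(n_{\rm terminal})$, and both $N$ and $bk^{H-1}$ are $O(n_{\rm known})$. Substituting $1/\rho=O(1/p)$ finishes the proof. □

Condition (3) is mild. With $\theta=1/2$, (2) shows that it holds for all $\alpha\ge\delta^{Lr_{\max}/\varepsilon}$. For a region with $q>\theta\eta$, running the learner with the larger tolerance $2Lr_{\max}q/\theta$ achieves that tolerance within the same episode bound.

## 4. The Algorithm

Figure 1 collects the procedure. It is not given $C$, $p$, $\alpha$, or the number of states, so its guarantee holds for the most favorable admissible region.

```
For T = T0, 2·T0, 4·T0, ...:
  Mark all states unknown and discard all rollouts.
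  Set d = ceil(log2(Π·T²/δ)).
  For T episodes:
    Follow stored actions until an unknown state s is met.
    If one is met, file a rollout at s and end the episode.
    If s now holds b·d rollouts, store its selected action
      and mark it known.
  For T more episodes:
    Follow stored actions; note whether an unknown state is met.
  If at most (η − λ)·T of these met one, return the stored actions.
```
*Figure 1. The learner of Section 3.*

Like Laud and DeJong's HORIZON_LEARN, this algorithm builds its policy by solving sub-MDPs of length $H$. It differs in three ways, each of which avoids a difficulty in the original argument.

- **Rollouts are shared.** The source samples each local policy separately and counts $N$ of them. A full tree with $k=|A|=2$ and $H=3$ already has 128 distinct behaviors, while $N=32$.
- **Scores are medians.** A bound on variance does not give sample means the Gaussian tails that the source assigns them.
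- **Testing occurs once per stage.** A fixed-length streak of episodes without unknown states can occur by chance if it is attempted often enough.

As in the original corollary, the cost being bounded is the number of episodes. We make no claim of efficiency for the search over local policies.

## 5. Limits of the Bound

The source asserts (1) for every $\alpha$, and precedes it with an exact expression in quantiles. Corollary 3.4 gives neither of these claims, because both are false. The examples below play no part in the proof above.

**Theorem 5.1** *For any fixed $\theta>1$, no learner achieves loss at most $\varepsilon$ with probability $1-\delta$ within the bound (1) for all regions satisfying (3).*

**Proof.** Put $\eta=1/(2\theta)$, and fix $|A|$ and $\delta$ so that $1-1/|A|>2(\eta+\delta)$. Consider an undiscounted MDP whose transitions ignore the action. From $s_0$, the episode terminates with probability $1/2$. Otherwise it descends a binary tree of $L-1$ levels by fair coin flips. At each state one action, chosen independently and uniformly in advance, pays $+1$, and the others pay $-1$.

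We may take $H=1$, $k=2$, $\mathit{VMR}=1$, $\sigma_{\max}=0$, $r_{\max}=1$, and $\varepsilon=2\eta L$. The set $C=\{s_0\}$ has $p=1$ and $q=\theta\eta=1/2$, so it satisfies (3) with $\alpha=2^{-n_{\rm terminal}}$. Both $n_{\rm terminal}$ and $\alpha$ are independent of $L$, and $n_{\rm known}=O(\ln L)$. Hence (1) is less than $L$ for large $L$. A learner meeting the guarantee, cut off after $L$ episodes, has expected loss at most $2L(\eta+\delta)$.

However, that learner sees at most $L$ states on each level. On average, a fresh descent therefore meets at least
$$\sum_{h=0}^{L-2}\max(0,\,1-L2^{-h})=L-O(\ln L)$$
unseen states. Each costs $2(1-1/|A|)$ in expectation, and the descent occurs with probability $1/2$. The expected loss is at least $(1-1/|A|)(L-O(\ln L))$, a contradiction for large $L$. □

When $|C|=p=\alpha=1$, the source's exact expression reduces to $n_{\rm known}+n_{\rm terminal}$.

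**Theorem 5.2** *Even when $|C|=p=\alpha=1$, no learner can guarantee loss at most $\varepsilon$ with probability $1-\delta$ within $n_{\rm known}+n_{\rm terminal}$ episodes.*

**Proof.** Take $L=H=k=1$ and $m$ actions, with $m$ large. Put $\kappa=1/\ln^2m$, $\delta=m^{-2}$, and $\varepsilon=1/2$. One uniformly chosen action pays 1 with probability $1-\kappa$, and all other rewards are 0. Then $\mathit{VMR}^2=\kappa/(1-\kappa)$, so $n_{\rm known}=m$ and $n_{\rm terminal}=O(\ln m)$. The learner has at most $2m$ episodes.

Run it for that long on rewards that are always 0. At least $m/2-1$ actions are tried at most four times and are not returned. If the paying action is one of these, the real run is identical with probability at least $\kappa^4$, and its loss is then $1-\kappa>\varepsilon$. The failure probability is at least $(1/2-1/m)\kappa^4>\delta$. □

## 6. Conclusion

The reward horizon bound rests on two facts. A state can be solved from a bounded number of short rollouts, and the probability of meeting an unknown state controls both the rate of learning and the final loss. Together they give the bound for $\alpha\ge(1-\theta\eta)^{n_{\rm terminal}}$ with any fixed $\theta<1$. For $\theta>1$, no learner attains it.
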